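# The Level of the Artificial Hyperplane and the Number of Pivots for Stationary Point Problems with an M-Matrix

Claude

*Autonomous unpublished manuscript*

ABSTRACT: The algorithm of Dai, van der Laan, Talman and Yamamoto can start anywhere in an unbounded polyhedron once the polyhedron has been cut by an artificial hyperplane. We study how the number of linear pieces of its path depends on the level of this hyperplane, when the polyhedron is the nonnegative orthant of $R^n$ and the function is affine with a nonsingular M-matrix. From an explicit level $h^*$ upwards there are at most $3n+1$ pieces. At a level above $(1-\varepsilon)h^*$ there can be $2^{n-2}$, even if the matrix is symmetric and close to the identity and the starting point is close to the solution. If the level is uniformly distributed on an admissible interval $[L,2L]$ and $R=\max\{4,h^*/L\}$, the mean number of pieces is $O(nR)$, and a power of $R$ cannot be avoided. For symmetric M-matrices the mean is at most $n^{O(1)}(2n)^{\log_2\log_2R}$, and this exponent is asymptotically attained.

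## 1. Introduction

Let $K$ be the nonnegative orthant of $R^n$ and let $f(x)=Qx+q$. A stationary point of $f$ on $K$ is a solution of the linear complementarity problem

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^tf(x)=0 .$$

Throughout, $Q$ is an M-matrix, by which we mean a nonsingular matrix with nonpositive off-diagonal entries and $Q^{-1}\ge0$. The solution then exists and is unique.

The algorithm of Dai, van der Laan, Talman and Yamamoto [DLTY] follows a piecewise linear path to the solution from any point $w\in K$. It needs a vector $h>0$ and a hyperplane $H^0=\{x\mid h^tx=h_0\}$. The only requirement on the level $h_0$ is $h_0>h^tw$, and we call such a level admissible. We ask whether it matters which admissible level is used. To this end we fix $Q,q,h,w$ and study the number $N(h_0)$ of pieces of the path.

We give a level $h^*$, independent of $q$ and computable from one linear system, such that $N(h_0)\le 3n+1$ for admissible $h_0\ge h^*$. This level cannot be reduced by any constant factor. Above $(1-\varepsilon)h^*$ the path can have $2^{n-2}$ pieces, which is the worst case up to a constant factor.

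Our main results concern the mean of $N$ over an admissible interval $[L,2L]$. Only the number $h_0$ is random here. With $R=\max\{4,h^*/L\}$ the mean is $O(nR)$, and it can exceed a fixed power of $R$. If $Q$ is symmetric, the mean is at most $n^{O(1)}(2n)^{\log_2\log_2R}$, and we construct symmetric problems that attain this exponent asymptotically. In particular, among problems with $\log R=O(n\log n)$ the largest mean is $2^{\Theta(n)}$ in general but $n^{\Theta(\log n)}$ in the symmetric case.

Pivoting methods with an arbitrary starting point were also developed in [TH] and [KT]. For M-matrices the classical methods need a linear number of pivots [C], [S], [PC], and Foniok, Fukuda, Gärtner and Lüthi [FFGL] proved this for every simple principal pivoting rule from every starting basis. The algorithm of [DLTY] turns out not to share this property. Exponential examples outside the class of M-matrices are due to Murty [M] and Fathi [F], and examples near the identity for the least-index rule are given in [CX]. Our constructions use a triangular problem of Murty's type and compositions of sawtooth functions as in [T]. The closest phenomenon known to us is that of Allman, Lo and McCormick [ALM]: a monotone minimum cut problem has linearly many optimal cuts with one parameter but can have exponentially many with two. Here the multiplier of the hyperplane acts as a second parameter. Averaging over the level is in the spirit of smoothed analysis [ST], and approximating a convex curve by a polygon with few sides is also central to [ADLNV].

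Section 2 describes the path. Section 3 introduces $h^*$ and bounds the mean for general M-matrices, and section 4 treats symmetric ones. Sections 5 and 6 contain the lower bounds, first for a single level and then for a whole interval of levels.

## 2. The Path for an M-Matrix

We use the following standard facts [BP], [CPS]. If $A$ is a P-matrix, i.e., all its principal minors are positive, then for every $b$ the system

$$z\ge0,\qquad Az-b\ge0,\qquad z^t(Az-b)=0$$

has exactly one solution $\xi_A(b)$, which is continuous and positively homogeneous in $b$. A matrix with nonpositive off-diagonal entries is an M-matrix if and only if it is a P-matrix. A strictly diagonally dominant matrix with positive diagonal is a P-matrix, and a symmetric P-matrix is positive definite.

We write $\xi$ for $\xi_Q$, $e$ for a vector of ones and $v^+$ for $\max\{v,0\}$. For $J\subset\{1,\dots,n\}$ let $G_J$ be the $n\times n$ matrix with the block $(Q_{JJ})^{-1}$ and zeros elsewhere. It is also standard that $0\le G_J\le Q^{-1}$. Put

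$$c_J=h^tG_Jh,\qquad c=h^tQ^{-1}h,\qquad \Phi(b)=h^t\xi(b),$$

so that $0<c_J\le c$ for $J\neq\emptyset$. The next lemma is a form of the least element property [CV].

LEMMA 2.1. We have $\xi(b)\ge G_Jb$ for every $J$, with equality when $J$ is the support of $\xi(b)$. Each component of $\xi$ is convex and nondecreasing. Every line is divided by at most $2n$ points into intervals on which $\xi$ is affine with constant support.

*Proof.* For $z=\xi(b)$ the signs of $Q$ give $Q_{JJ}z_J\ge (Qz)_J\ge b_J$. Hence $z\ge G_Jb$, with equality for the support. Thus $\xi_i(b)=\max_J(G_Jb)_i$ is convex and nondecreasing. Its zeros on a line form an interval, which has at most two end points. //

It follows that $\Phi(b)=\max_Jh^tG_Jb$. For $\tau>0$ the equation $\Phi(b-\alpha h)=\tau$ therefore has the unique solution

$$\alpha=a(b,\tau):=\max_{J\ne\emptyset}\frac{h^tG_Jb-\tau}{c_J}.\tag{2.1}$$

Since $\xi(Qw)=w$, we also have

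$$h^tG_JQw\le h^tw\quad\text{for every }J.\tag{2.2}$$

For the orthant, the path of [DLTY] has the following description. Below $H^0$ its points are $x=(1-\lambda)w+z$, where $0\le\lambda\le1$ and

$$z=\xi(\lambda Qw-f(w)-\alpha h),\qquad \alpha\ge0,\qquad h^tz\le\lambda h_0,\qquad \alpha(\lambda h_0-h^tz)=0.\tag{2.3}$$

The first equation says that $f(x)+\alpha h$ is nonnegative and complementary to $z\ge 0$. Above $H^0$ the points are given by

$$x=z=\xi(-q-\alpha h),\qquad\alpha\ge0,\qquad h^tz\ge h_0.\tag{2.4}$$

The path starts at $\lambda=0$ and ends when it first reaches the solution.

There are three regimes: (2.3) with $\alpha>0$, which we call the capped part, (2.3) with $\alpha=0$, and (2.4). They correspond to the primal cells $wF^0$, $wF^-$ and $F^+$ of [DLTY], where $F$ is the face of $K$ determined by the support of $z$. A piece is a maximal arc, not a single point, on which the regime and the support of $z$ are constant. Under the regular value assumption of [DLTY], the number $N(h_0)$ of pieces is the number of cells traversed, that is, the number of pivots in (2.3) and (2.4). Our bounds on $N$ do not need that assumption.

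LEMMA 2.2. Let $h_0$ be admissible. For each $\lambda\in(0,1]$ the system (2.3) has exactly one solution. The capped part is an initial part of the path and has at most $2^n-1$ pieces. The rest of the path has at most $2n+1$ pieces.

*Proof.* The system forces $\alpha=a(\lambda Qw-f(w),\lambda h_0)^+$. By (2.1) and (2.2), the function whose positive part is taken is strictly decreasing in $\lambda$. So the capped part comes first.

For a given support $J$ in the capped part, $\alpha$ and $z$ are affine in $\lambda$, and the conditions for this support are linear inequalities in $\lambda$. Each nonempty $J$ thus gives at most one piece.

After the capped part, either $\lambda$ increases with $\alpha=0$ in (2.3), or $\alpha$ decreases to zero in (2.4). In both cases the argument of $\xi$ moves on a line, and Lemma 2.1 applies. //

## 3. A Safe Level and the Mean over Lower Levels

Let $\mu$ be the least nonnegative number for which $d:=Qw+\mu h$ is nonnegative, and define

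$$h^*=h^tQ^{-1}d=h^tw+\mu c.\tag{3.1}$$

If $Qw\ge0$, for example if $w=0$, then every admissible level exceeds $h^*$.

THEOREM 3.1. For every admissible level, $N(h_0)\le2^n+2n$. If moreover $h_0\ge h^*$, then $N(h_0)\le3n+1$.

*Proof.* The first bound follows from Lemma 2.2. On the capped part we have $z=\xi(\lambda d-f(w)-(\alpha+\lambda\mu)h)$ and

$$\alpha+\lambda\mu=\max_{J\ne\emptyset}\frac{\lambda(h^tG_Jd-h_0)-h^tG_Jf(w)}{c_J}.$$

If $h_0\ge h^*$, this is nonincreasing in $\lambda$, because $h^tG_Jd\le h^*$. As $d\ge0$, Lemma 2.1 shows that $z$ is nondecreasing. The capped part then has at most $n$ pieces. //

To study lower levels, put $s=1/\lambda$ and $b(s)=d-sf(w)$. On the capped part,

$$sz=\xi(b(s)-yh),\qquad\text{where}\quad y=\mu+s\alpha=a(b(s),h_0).$$

For $s>0$ and each index $i$ define

$$\beta_i(s)=\max_{J\ni i}\frac{(G_Jb(s))_i}{(G_Jh)_i},\qquad \tau_i(s)=\Phi(b(s)-\beta_i(s)h).$$

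These functions are continuous and piecewise linear, and they do not depend on $h_0$. By Lemma 2.1, $z_i>0$ if and only if $y<\beta_i(s)$. Since $\Phi(b(s)-yh)$ is strictly decreasing in $y$ where it is positive, this is equivalent to $\tau_i(s)<h_0$. Hence the index $i$ can enter or leave the support only at a root of $\tau_i(s)=h_0$.

The function $\beta_i$ is convex. Call the value at $s=0$ of an affine function its intercept. The intercepts of the successive linear parts of $\beta_i$ on $s>0$ decrease, and they are nonnegative because $d\ge0$. Let $T_i$ be the union of the closed parts with intercept at most $\mu$. It is empty or a half line. If $\ell_i$ is the affine function describing the last part, then

$$\ell_i\le\beta_i\le\ell_i+\mu\quad\text{on }T_i,\tag{3.2}$$

since $\ell_i$ has the largest slope and a nonnegative intercept. Let $\nu_i(h_0)$ be the number of roots of $\tau_i(s)=h_0$ in $T_i$.

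LEMMA 3.2. For all but finitely many admissible levels, $N(h_0)\le3n+2+\sum_i\nu_i(h_0)$.

*Proof.* After excluding finitely many levels, we may assume that near every root $\beta_i$ is affine and $\tau_i(s)=h^tG_Jb(s)-c_J\beta_i(s)$ for a fixed $J$. At a root outside $T_i$ the intercept of this function is at most

$$h^tG_Jd-c_J\mu=h^tG_JQw\le h^tw<h_0 ,$$

so its slope is positive. The complement of $T_i$ is an interval, and therefore contains at most one root. The capped part thus has at most $1+\sum_i(1+\nu_i)$ pieces. Now apply Lemma 2.2. //

We count roots by the classical relation between level crossings and variation.

LEMMA 3.3. Let $r$ be a convex piecewise linear function on an interval $T$, with values in an interval of length $\sigma$. Let

$$\varphi(s)=\max_J\,[\,p_J(s)-c_Jr(s)\,],$$

where $J$ runs over a finite family, each $p_J$ is affine and $0\le c_J\le\bar c$. Then for every bounded interval $\mathcal I$,

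$$\int_{\mathcal I}\#\{s\in T\mid\varphi(s)=\tau\}\,d\tau\le2|\mathcal I|+4\bar c\sigma .$$

*Proof.* Let $\varphi_+$ be the maximum over those $J$ for which $p_J$ is nondecreasing, and $\varphi_-$ the maximum over the others. An empty maximum is omitted. Each root for $\varphi$ is a root for one of these two functions.

For $s<s'$ we have $\varphi_+(s')\ge\varphi_+(s)-\bar c\,(r(s')-r(s))^+$. The total increase of the convex function $r$ is at most $\sigma$, so the total decrease of $\varphi_+$ is at most $\bar c\sigma$. This total decrease equals the integral over $\tau$ of the number of downward crossings of the level $\tau$.

For all but finitely many $\tau$, the roots are alternately upward and downward crossings. Hence $\varphi_+$ contributes at most $|\mathcal I|+2\bar c\sigma$. The same argument with $s$ reversed applies to $\varphi_-$. //

THEOREM 3.4. The mean of $N$ over a bounded interval $\mathcal I$ of admissible levels is at most

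$$5n+2+4n\,\frac{h^*-h^tw}{|\mathcal I|}.$$

In particular, if $h^*>h^tw$, the mean over all admissible levels below $h^*$ is at most $9n+2$.

*Proof.* Put $r=\beta_i-\ell_i$ on $T_i$. Then

$$\tau_i(s)=\max_J\,[\,h^tG_J(b(s)-\ell_i(s)h)-c_Jr(s)\,].$$

By (3.2) and Lemma 3.3, the integral of $\nu_i$ over $\mathcal I$ is at most $2|\mathcal I|+4c\mu$. Lemma 3.2 and (3.1) give the result. //

## 4. Symmetric Matrices

In this section $Q$ is symmetric, $\|x\|=(x^tQx)^{1/2}$, and $L>h^tw$ is fixed.

The proof of Theorem 3.4 approximated $\beta_i$ by one line, with error $\mu$. We shall use symmetry to replace the error, in suitable units, by its square root, while multiplying the number of linear parts by at most $2n$. The unit depends on $c_J$. The first lemma shows that $n^2$ test vectors suffice to handle all supports $J$.

LEMMA 4.1. There is a family of at most $n^2$ pairs $(j,\pi)$, with $\pi\ge0$ and $\pi_j=1$, having the following property. For every nonempty $J$, one of the pairs has the support of $\pi$ contained in $J$ and satisfies, with $\kappa=\|\pi\|^2/h_j^2$,

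$$1\le\kappa c_J\le n^5,\qquad h^t\pi\le n^3h_j.\tag{4.1}$$

*Proof.* We use the usual interpretation of $Q$ as an electrical network. Let $v=Q^{-1}h>0$. On the nodes $0,1,\dots,n$ introduce the edge weights $\omega_{0l}=v_lh_l>0$ and $\omega_{kl}=-Q_{kl}v_kv_l\ge0$ for $1\le k<l$. With $\bar x_l=x_l/v_l$ and $\bar x_0=0$,

$$\|x\|^2=\sum_{0\le k<l\le n}\omega_{kl}(\bar x_k-\bar x_l)^2.$$

Let $S(j,\theta)$ be the component of $j$ in the graph formed by the edges of weight greater than $\theta$. For fixed $j\ge1$ these sets form a chain, and at most $n$ of them avoid the node $0$. For each such set take the pair $(j,\pi)$ with $\pi_l=v_l/v_j$ on the set and $\pi_l=0$ elsewhere.

Given $J$, put $x=G_Jh$, so that $\|x\|^2=h^tx=c_J$. Choose $j\in J$ with $h_jx_j\ge c_J/n$. Let $\theta$ be the largest number such that $j$ is joined to a node outside $J$, possibly $0$, by a path with all weights at least $\theta$. This path can be taken with at most $n$ edges, and $\bar x$ vanishes at its end. The Cauchy–Schwarz inequality gives $c_J\ge\theta\bar x_j^2/n$.

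By maximality of $\theta$ we have $S(j,\theta)\subset J$. At most $n^2$ edges leave this set, each of weight at most $\theta$. Its vector $\pi$ therefore satisfies

$$\|\pi\|^2\le n^2\theta/v_j^2\le n^3c_J/x_j^2\le n^5h_j^2/c_J .$$

Finally, $h_j\le h^t\pi=x^tQ\pi\le\|x\|\,\|\pi\|=h_j\sqrt{\kappa c_J}$, which gives the other two inequalities. //

We say that such a pair serves $J$. Fix a pair that serves some set, and put $\sigma_*=64n^3L\kappa$. For $b\in R^n$ and a real number $\hat y$, let $\hat z$ minimize $\frac12\|u\|^2-(b-\hat yh)^tu$ subject to $u\ge0$ and $u_j=2L/h_j$. Define

$$E(b,\hat y)=\frac{\pi^t(b-Q\hat z)}{h^t\pi}.$$

The components of $\hat z$ other than the $j$th solve a complementarity problem with an M-matrix of order $n-1$, whose right hand side is affine in $(b,\hat y)$. By Lemma 2.1, $E$ has at most $2n$ linear parts on any line.

LEMMA 4.2. Suppose that $z=\xi(b-yh)$ satisfies $h^tz\le2L$ and that the pair serves its support. If $\sigma\ge\sigma_*$ and $y\le\hat y\le y+\sigma$, then

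$$|E(b,\hat y)-y|\le\tfrac12\sqrt{\sigma\sigma_*}.$$

*Proof.* Put $\theta=2L/h_j-z_j$, which lies in $[0,2L/h_j]$. The vector $u=z+\theta\pi$ is feasible in the problem defining $\hat z$, so

$$(Q\hat z-b+\hat yh)^t(u-\hat z)\ge0.$$

The vector $Qz-b+yh$ is nonnegative and vanishes on the support of $u$, so

$$(Qz-b+yh)^t(u-\hat z)\le0.$$

Let $\delta=\hat z-z$, so that $u-\hat z=\theta\pi-\delta$. Subtracting the two inequalities and using $\hat z\ge0$ and (4.1), we get

$$\|\delta\|^2\le\theta\,\pi^tQ\delta+\sigma h^tu\le2L\sqrt\kappa\,\|\delta\|+4n^3L\sigma .$$

Hence $\|\delta\|\le2L\sqrt\kappa+2\sqrt{n^3L\sigma}$. Since $\pi^t(b-Qz)=y\,h^t\pi$ and $h^t\pi\ge h_j$,

$$|E(b,\hat y)-y|=\frac{|\pi^tQ\delta|}{h^t\pi}\le\sqrt\kappa\,\|\delta\|\le\frac{\sigma_*}{32}+\frac14\sqrt{\sigma\sigma_*}\le\frac12\sqrt{\sigma\sigma_*}.\quad //$$

THEOREM 4.3. Let $Q$ be a symmetric M-matrix and $L>h^tw$. Put $R=\max\{4,h^*/L\}$ and $k=\lceil\log_2\log_2R\rceil$. Then the mean of $N$ over $[L,2L]$ is at most $1100\,n^{11}(2n)^k$.

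*Proof.* Fix an index $i$ and a pair $(j,\pi)$ whose family $\mathcal J$ of served sets is nonempty. Call $s\in T_i$ relevant if $\tau_i(s)\le2L$ and the support of $\xi(b(s)-\beta_i(s)h)$ belongs to $\mathcal J$. Every root counted by $\nu_i(h_0)$ with $h_0\in[L,2L]$ is relevant for some pair.

Put $\sigma_p=\sigma_*R^{2^{-p}}$, so that $\sigma_{p+1}=\sqrt{\sigma_p\sigma_*}$ and $\sigma_k\le2\sigma_*$. Define functions on $T_i$ by

$$y_0(s)=\ell_i(s)+\mu,\qquad y_{p+1}(s)=E(b(s),y_p(s))+\tfrac12\sigma_{p+1}.$$

They do not depend on $h_0$, and $y_p$ has at most $(2n)^p$ linear parts. We claim that

$$\beta_i(s)\le y_p(s)\le\beta_i(s)+\sigma_p\quad\text{for every relevant }s.$$

By (3.1) and (4.1), $\mu\le h^*/c\le RL\kappa\le\sigma_0$. The case $p=0$ thus follows from (3.2). Lemma 4.2 with $y=\beta_i(s)$ gives the step from $p$ to $p+1$.

On a linear part of $y_k$ the function $r=\beta_i-y_k$ is convex. The set where $-2\sigma_*\le r\le0$ consists there of at most two intervals, and it contains all relevant points of that part. At a relevant point,

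$$\tau_i(s)=\max_{J\in\mathcal J}\,[\,h^tG_J(b(s)-y_k(s)h)-c_Jr(s)\,],$$

because the maximum over all $J$ is attained at the support.

Apply Lemma 3.3 on each of these intervals, with $\bar c=n^5/\kappa$ and $\sigma=2\sigma_*$. The mean number of relevant roots in one interval is at most $2+512n^8\le514n^8$. There are at most $2(2n)^k$ intervals, $n^2$ pairs and $n$ indices. By Lemma 3.2 the mean of $N$ is at most $3n+2+1028\,n^{11}(2n)^k$. //

If $Q$, $h$, $w$ and $L$ are rational with bit length polynomial in $n$, then $\log R$ is polynomial in $n$. The mean is then $n^{O(\log n)}$ for every $q$.

## 5. Construction of Long Paths

On the capped part, the equation $h^tz=\lambda h_0$ can be used to eliminate one variable and the multiplier. The matrix that remains may have positive off-diagonal entries. Both lower bounds rest on this observation.

LEMMA 5.1. Let $A$ be a P-matrix of order $n-2$ and let $\mathcal I\subset[1,2]$ be compact. Let $\eta>0$, $g\ge0$, $g'\ge0$, $u^0\le0$ and $u^1$ be vectors in $R^{n-2}$. Assume that

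(a) the following matrix is an M-matrix:

$$Q'=\begin{bmatrix}1&-g^t\\-g'&A-\eta g^t-g'\eta^t-\eta\eta^t\end{bmatrix};$$

(b) the vector $\zeta(s,\tau)=\xi_A(u^0+su^1+\tau(g'+\eta))$ satisfies $\eta^t\zeta(s,\tau)<1$ for all $s\in[1,2]$ and $\tau\in\mathcal I$.

Put $h'=(1,\eta)$, $c'=(h')^t(Q')^{-1}h'$ and $\mu'=\max_l(-u^0_l/\eta_l)$. Then for every $\varepsilon\in(0,1)$ there are an M-matrix $Q$ of order $n$ and vectors $q$, $h>0$, $w>0$ such that

(1) $Q$ is entrywise within $\varepsilon$ of $\mathrm{diag}(Q',1)$, and is symmetric if $Q'$ is;

(2) $h^tw<1$ and $h^*\le\mu'c'+\varepsilon$;

(3) the solution $x^*$ satisfies $|w_i-x_i^*|\le\varepsilon x_i^*$ for all $i$;

(4) for every $h_0\in\mathcal I$, $N(h_0)$ is at least the number of maximal subintervals of $[1,2]$ of positive length on which $\zeta(\cdot,h_0)$ has constant support.

*Proof.* Write $\zeta=\zeta(s,\tau)$ and put

$$b^0=(0,u^0),\quad b^1=(0,u^1),\quad z'=(\tau-\eta^t\zeta,\ \zeta),\quad \alpha'=(g+\eta)^t\zeta-\tau .$$

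Then $z'\ge0$ and $(h')^tz'=\tau$. Direct multiplication gives

$$Q'z'-b^0-sb^1+\alpha'h'=\big(0,\ A\zeta-u^0-su^1-\tau(g'+\eta)\big).\tag{5.1}$$

This vector is nonnegative and complementary to $z'$.

For small $\rho>0$ put $v=\rho(\rho h'-b^0)\ge0$ and

$$Q=\begin{bmatrix}Q'&-v\\-v^t&1\end{bmatrix},\qquad h=(h',\rho^2),\qquad w=\big(\rho(Q')^{-1}h',\ 1/\rho\big).$$

Then $Q$ is an M-matrix, the first $n-1$ components of $Qw$ form $b^0$, and the last component is positive. Hence $\mu=\mu'$. As $\rho\to0$ we have $h^tw=\rho(c'+1)\to0$ and $c\to c'$. Fix $\rho$ so that (1) and (2) hold.

Choose $M_1$ so that $\alpha'+sM_1>0$ on $[1,2]\times\mathcal I$. For $M_2>0$ and $0<\delta<1$ put

$$p=(b^1+M_1h',\,-M_2),\qquad q=-Qw-\delta p,$$

so that $f(w)=-\delta p$. For $h_0=\tau$ consider

$$\lambda=\delta/s,\qquad z=\lambda(z',0),\qquad\alpha=\lambda(\alpha'+sM_1)>0 .$$

The first $n-1$ components of $\lambda^{-1}(Qz-\lambda Qw+f(w)+\alpha h)$ are given by (5.1). The last component is positive on $[1,2]\times\mathcal I$ once $M_2$ is large, independently of $\delta$. Thus (2.3) holds. By Lemma 2.2 these points lie on the capped part, which proves (4).

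Finally, $f$ vanishes at $w+\delta Q^{-1}p$. For small $\delta$ this point is positive, so it is the solution, and it satisfies (3). //

THEOREM 5.2. For every $n\ge3$ and $\varepsilon\in(0,1)$ there are a symmetric M-matrix $Q$ entrywise within $\varepsilon$ of the identity, vectors $q$, $h>0$, $w>0$, and an admissible level $h_0$ such that

$$|w_i-x^*_i|\le\varepsilon x_i^*\ \text{ for all }i,\qquad h_0>(1-\varepsilon)h^*,\qquad N(h_0)\ge2^{n-2}.$$

*Proof.* Let $m=n-2$. For $s\in[1,2]$ define $v_1=2s-3$ and

$$v_{l+1}=2|v_l|-1=4v_l^+-2v_l-1,\qquad l=1,\dots,m-1.$$

The map $v\mapsto2|v|-1$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Hence all $2^m$ strict sign patterns of $v$ occur for $s\in(1,2)$.

By substitution, $v=p^0+sp^1-Bv^+$ for some vectors $p^0,p^1$ and a strictly lower triangular matrix $B$. This says that $v^+=\xi_{I+B}(p^0+sp^1)$, with slack vector $v^+-v$. So every support occurs at a strictly complementary solution.

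For $\theta>0$ let $D=\mathrm{diag}(\theta,\theta^2,\dots,\theta^m)$ and

$$A=I+DBD^{-1}+(DBD^{-1})^t .$$

As $\theta\to0$ we have $A\to I$ and $D^{-1}AD\to I+B$. Take $\mathcal I=\{1\}$, $g=g'=0$, $\eta=\omega e$ with $\omega>0$, $u^0=Dp^0-\eta$ and $u^1=Dp^1$. Then

$$\zeta(s,1)=\xi_A(Dp^0+sDp^1)=D\,\xi_{D^{-1}AD}(p^0+sp^1).$$

Strictly complementary solutions keep their supports under small perturbations. For small $\theta$, all $2^m$ supports therefore occur on intervals of positive length.

Choose first $\omega$ and then $\theta$ small. Then $A-\omega^2ee^t$ has negative off-diagonal entries and is close to $I$, so (a) of Lemma 5.1 holds. Also $u^0\le0$, and (b) holds because $\zeta\to0$ uniformly as $\theta\to0$. Both $\mu'$ and $c'$ are as close to $1$ as we please. Lemma 5.1, applied with a sufficiently small tolerance, gives the assertion for $h_0=1$. //

## 6. Intervals of Bad Levels

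By Theorem 3.4, the exponentially bad levels in Theorem 5.2 form a very thin set. We now make every level in $[1,2]$ bad, and keep track of how large $h^*$ becomes.

THEOREM 6.1. Let $k\ge1$ and $m\ge2$ be integers, $n=k(m+1)+2$ and $\Lambda=240n^3$. There are problems of order $n$ with $h^tw<1$ and

$$N(h_0)\ge m^k\quad\text{for every }h_0\in[1,2],$$

of each of the following two kinds:

(1) $Q$ is a symmetric M-matrix and $h^*\le\Lambda^{2^{k+1}}$;

(2) $Q$ is an M-matrix and $h^*\le\Lambda^{2k+1}$.

*Proof.* For $l=0,\dots,m$ let $\psi(l/m)$ be $-1$ if $l$ is even and $2$ if $l$ is odd. Extend $\psi$ linearly between these points and by constants outside $[0,1]$. Then

$$\psi(v)=-1+\sum_{l=0}^m\gamma_l(v-l/m)^+,\qquad|\gamma_l|\le6n .$$

We index the $n-2$ variables by $(r,l)$, with $1\le r\le k$ and $0\le l\le m$. Take scales with $\omega_k=\Lambda$ and $\omega_r\ge\Lambda\omega_{r+1}$. Let $A$ be the symmetric matrix with unit diagonal whose only other nonzero entries are

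$$A_{(r+1,l'),(r,l)}=A_{(r,l),(r+1,l')}=-\gamma_l\,\omega_{r+1}/\omega_r .$$

Since $\|A-I\|_\infty\le6n^2/\Lambda<1/100$, it is a P-matrix. Put $u^0_{r,l}=-\omega_r(1+l/m)$. Put $u^1_{1,l}=\omega_1$, and $u^1_{r,l}=0$ for $r>1$. The vectors $\eta$ and $g'$ chosen below will satisfy

$$g'+\eta\le e,\qquad\eta_{r,l}\le1/(4n\omega_r).\tag{6.1}$$

Let $s,\tau\in[1,2]$. Write $\zeta_{r,l}=\omega_rx_{r,l}$, $v_0=s-1$ and $v_r=-1+\sum_l\gamma_lx_{r,l}$. The complementarity problem defining $\zeta(s,\tau)$ is equivalent to

$$x_{r,l}=(v_{r-1}-l/m+\delta_{r,l})^+,\tag{6.2}$$

$$\delta_{r,l}=\gamma_l\Big(\frac{\omega_{r+1}}{\omega_r}\Big)^2\sum_{l'}x_{r+1,l'}+\frac{\tau(g'+\eta)_{r,l}}{\omega_r},\tag{6.3}$$

where the first term of (6.3) is absent for $r=k$.

If $x\in[0,3]^{n-2}$, then (6.3) gives $|\delta_{r,l}|\le18n^2/\Lambda^2+2/\Lambda\le3/\Lambda$. With these numbers $\delta_{r,l}$ held fixed, solve (6.2) successively for $r=1,\dots,k$. The result satisfies

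$$|v_r-\psi(v_{r-1})|\le18n^2/\Lambda<1/2.\tag{6.4}$$

Hence $v_r\le5/2$, and the new $x$ again lies in $[0,3]^{n-2}$. By Brouwer's theorem the system (6.2), (6.3) has a solution in this box. Its solution is unique, so $\zeta(s,\tau)$ satisfies (6.4) and $\zeta_{r,l}\le3\omega_r$. By (6.1), $\eta^t\zeta\le3/4$, which is condition (b) of Lemma 5.1.

Fix $\tau$. We claim that there are $m^r+1$ increasing values of $s$ at which $v_r$ is alternately at most $0$ and at least $1$. For $r=0$ take $s=1,2$. Between two consecutive values for $v_{r-1}$, continuity allows us to insert $m-1$ points at which $v_{r-1}$ equals $1/m,\dots,(m-1)/m$ in the appropriate order. Along the refined sequence $\psi(v_{r-1})$ alternates between $-1$ and $2$, and (6.4) proves the claim.

Thus $v_k$ has at least $m^k$ linear parts. Since $\zeta$ is affine wherever its support is constant, there are at least $m^k$ intervals as in part (4) of Lemma 5.1. It remains to choose the parameters so that (a) holds, and to bound $\mu'c'$.

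For (1) take

$$\omega_r=\Lambda\omega_{r+1}^2,\qquad \eta_{r,l}=\frac1{4n\omega_r},\qquad g=g'=\frac{e}{10n}.$$

Then $\omega_1=\Lambda^{2^k-1}$ and $Q'$ is symmetric. An entry of $A$ between the layers $r$ and $r+1$ is at most

$$\frac{6n}{\Lambda\omega_{r+1}}=\frac{\eta_{r+1,l'}}{10n},$$

so $Q'$ has nonpositive off-diagonal entries. Also $\|Q'-I\|_\infty\le1/2$. Hence $Q'$ is an M-matrix and $c'\le2\|h'\|_1\|h'\|_\infty\le4$.

For (2) take

$$\omega_r=\Lambda^{k-r+1},\qquad\eta=\frac{e}{4n\omega_1},\qquad g=\frac{2\omega_1}5\,e,\qquad g'=0 .$$

Every entry of $\eta g^t$ equals $1/(10n)$, which exceeds $6n/\Lambda$. The lower right block $B$ of $Q'$ therefore has nonpositive off-diagonal entries, and $\|B-I\|_\infty\le1/2$. As $Q'$ is block triangular, it is an M-matrix, and $c'=1+(g+\eta)^tB^{-1}\eta\le2$.

In both cases (6.1) holds and $\mu'\le8n\omega_1^2$. Lemma 5.1 with $\mathcal I=[1,2]$ gives $h^*\le32n\omega_1^2+1\le\Lambda\omega_1^2$, from which the two bounds follow. //

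COROLLARY 6.2. Let $L=1$ and $R=\max\{4,h^*\}$, and let means be taken over $[1,2]$.

(1) There are symmetric problems with $n\to\infty$ and $R\to\infty$ for which the mean of $N$ is $n^{(1+o(1))\log_2\log_2R}$. They can be chosen with $\log R=O(n\log n)$ and mean $n^{\Theta(\log n)}$.

(2) There are problems with $n\to\infty$ and $\log R=O(n\log n)$ for which the mean is at least $2^{(n-2)/3}$.

(3) There are problems with $n\to\infty$ for which the mean is superpolynomial in $n$ and at least $R^{1/51}$.

*Proof.* For (1) take $m=2^k$ in the first kind of Theorem 6.1. Then $m=n^{1-o(1)}$, $\log R=O(n\log n)$ and $\log_2\log_2R\le k+O(\log k)$. The mean is at least $m^k=n^{(1-o(1))k}$, and Theorem 4.3 supplies the matching upper bound.

For (2) take $m=2$ in the second kind. For (3) take $m=k\ge2$ in the second kind. Then $n\le2m^2$ and $\Lambda\le m^{17}$, so $R\le m^{51k}$. //
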